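\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\MM}{\mathcal M}
\newcommand{\PP}{\mathcal P}
\newcommand{\FF}{\mathcal F}
\newcommand{\gf}{\mathfrak g}
\newcommand{\Za}{Z_{\rm app}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Multicritical Random Matrix Ensembles\\ and Ising Ferromagnets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Janik's hermitian ensembles have an eigenvalue density vanishing like
$|x|^\al$, $0<\al<1$, and were proposed as models of a critical point with
exponent $\delta=1/\al$. We ask whether there is a magnet behind them. We prove
that the microscopic limit of their one-flavour partition function, along even
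matrix sizes, is also a scaling limit of nearest-neighbour {\em ferromagnetic}
Ising chains with position-dependent couplings in a uniform field. It is
therefore the Laplace transform of a probability density, whose tail we
determine. The main step is a sign theorem for the reflection coefficients of
unitary matrix models weighted by positive real powers of massive determinants.
Janik's approximate scaling function turns out to describe another
ferromagnet, and it differs from the exact one for every $\al\in(0,1)$.
\end{abstract}

\section{Introduction}

Critical behaviour can be read off from the zeroes of a partition function. For
an Ising ferromagnet they lie on the imaginary axis of the magnetic field
\cite{LY}, and a density of zeroes $|h|^{1/\delta}$ corresponds to a
magnetization $h^{1/\delta}$. The average characteristic polynomial of a
hermitian matrix model, which is its partition function with one fermion
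flavour, also has all its zeroes on a line.

Janik \cite{J}, and independently Akemann and Vernizzi \cite{AV}, constructed
ensembles whose eigenvalue density vanishes with a real exponent $\al$. With
the chiral phase transition in mind, Janik read $\al\in(0,1)$ as $1/\delta$. He
approximated the microscopic scaling function by a product over regularly
placed zeroes, and his numerics left open whether this product is exact.

Here we ask whether the analogy goes beyond exponents. {\em Are the zeroes of
the scaling function the Lee--Yang zeroes of a ferromagnet?} It is not even
clear that there is an order parameter with a positive distribution. The
fermion determinant is complex, and imaginary zeroes are not enough, as the
function $1+h^2$ shows. We prove that the answer is yes for all $\al\in(0,1)$,
both for the exact scaling function and for Janik's product, and that the two
functions are different.

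The closest earlier work is that of Damanik, Munger and Yessen \cite{DMY}, who
associate orthogonal polynomials on the unit circle with a given ferromagnetic
chain. We need the opposite direction. The weight is given, and one has to show
that {\em all} its reflection coefficients have the right sign. This can be
read off in solvable cases such as $|1-z|^{2\gamma}$. We prove it for a class
of weights labelled by a positive measure, by a variational use of the strong
Szeg\H{o} theorem. For the Gross--Witten weight a variational approach to the
reflection coefficients was taken by Duits and Holcomb \cite{DH}. A different
positivity, that of connection coefficients under multiplication of a weight by
a real power, is due to Trench \cite{Tr}.

We also need a formula for the microscopic limit, which we obtain by the
Riemann--Hilbert method, as suggested in \cite{J}. Such limits were found for
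$\al=2$ in \cite{BI} and for Freud weights, where $-1<\al<0$, in \cite{KM,CKM}.
Integral equations were used in the Freud case by Wong and Zhao \cite{WZ}. On
the magnetic side, limit laws with continuously varying $1<\delta\le3$ are
known for inhomogeneous Curie--Weiss models \cite{DG}. The form of the tail
that we find is the one predicted for critical magnets by Bruce \cite{Br}, see
also \cite{HW}.

Section 2 contains the definitions and the results. In section 3 we compute the
scaling function. In section 4 we prove the sign theorem and construct the
chains. Section 5 deals with Janik's product and section 6 with the case
$\al=1/3$. Some remaining questions are collected in section 7.

\section{Magnets and multicritical ensembles}

Throughout the paper
\[
0<\al<1,\qquad p=1+\al,\qquad \delta=\frac1\al,\qquad
\kappa=\cos\frac{\pi\al}2,\qquad \eps=\frac{\al}{2p},
\]
and powers have their principal branches. The ensemble of \cite{J} is the
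measure $e^{-N\tr V(\MM)}d\MM$ on $N\times N$ hermitian matrices, with
\begin{equation}\label{e.pot}
V(x)=-\frac tp|x|^p+\frac g{2p}|x|^{2p},\quad
t=\frac{4\sqrt\pi\,p\,\Gamma(p/2)}{\Gamma(\al/2)},\quad
g=\frac{4\sqrt\pi\,p\,\Gamma(p)}{\Gamma(p-1/2)} .
\end{equation}
We measure the mass in the unit
$\ell_N=\big(2p\sin(\pi\al/2)/(tN)\big)^{1/p}$ and put, for even $N$,
\begin{equation}
Z_N(h)=\frac{\langle\det(\ell_Nh+i\MM)\rangle}{\langle\det(i\MM)\rangle}
=\frac{P_N(i\ell_Nh)}{P_N(0)} .
\end{equation}
Here $P_N$ is the monic orthogonal polynomial for $e^{-NV}$, and the second
equality is Heine's formula. In these units Janik's approximation to
$\lim Z_N$ is
\begin{equation}\label{e.app}
\Za(h)=\prod_{k=0}^\infty\Big(1+\frac{h^2}{y_k^2}\Big),\qquad
\kappa\,y_k^p=\pi\Big(k+\frac12\Big).
\end{equation}

A finite ferromagnet consists of spins $s_k=\pm1$ with Gibbs weight
$\exp\sum J_{kl}s_ks_l$, $J_{kl}\ge0$. We call an entire function an {\em Ising
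limit} if it is a locally uniform limit of functions
$\langle\exp(h\sum\lambda_ks_k)\rangle$ of finite ferromagnets, with all
$\lambda_k\ge0$. This kind of approximation goes back to Simon and Griffiths
\cite{SG}.

\begin{theorem}\label{t.main}
Let $0<\al<1$. As $N\to\infty$ through even values, $Z_N$ converges locally
uniformly to an Ising limit $Z$. More precisely, there are couplings
$0<J^{(n)}_k<\infty$ such that for the open chains with Gibbs weight
$\exp\sum_{k=1}^{n-1}J_k^{(n)}s_ks_{k+1}$ one has, locally uniformly,
\begin{equation}\label{e.main}
Z(h)=\lim_{n\to\infty}\Big\langle e^{h\eta_n(s_1+\dots+s_n)}\Big\rangle,
\qquad \eta_n=\Big(\frac{\sin\pi\al}{\pi\al\,n}\Big)^{1/p}.
\end{equation}
Moreover $Z(h)=\int e^{hx}\PP(x)\,dx$ for an even analytic probability density
$\PP$, and
\begin{equation}\label{e.tail}
\PP(x)\sim\frac{A}{\sqrt{2\pi p\al}}\Big(\frac{|x|}p\Big)^{\frac{\delta-1}2}
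\exp\Big\{-\al\Big(\frac{|x|}p\Big)^{\delta+1}\Big\},\qquad |x|\to\infty .
\end{equation}
The constant $A=\lim_{h\to+\infty}e^{-h^p}Z(h)$ satisfies
\begin{equation}\label{e.A}
\frac1{2(1-\eps+\eps^2)}\le A\le\frac1{2(1-\eps)}=\frac p{p+1}.
\end{equation}
\end{theorem}

Correlation inequalities now apply to the matrix model. For example, the
magnetization of a ferromagnet is concave in a nonnegative field \cite{GHS}, so
the microscopic condensate $Z'(h)/Z(h)$ is concave for $h\ge0$.

The source of the positivity is a statement which is exact at finite size.

\begin{theorem}\label{t.sign}
Let $\nu\ne0$ be a positive measure on $(0,1)$ with
$\int d\nu(r)/(1-r)<\infty$. Weight the Haar measure on $U(n)$ by
$\exp\int\log|\det(1-rU)|^2\,d\nu(r)$. Then there are couplings
$0<J_k<\infty$, depending on $\nu$ but not on $n$, such that
\begin{equation}\label{e.chain}
\langle\det(1-zU)\rangle=
\sum_{\substack{s_1,\dots,s_n=\pm1\\ s_{n+1}=1}}
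z^{\#\{k:\,s_k=-1\}}\exp\sum_{k=1}^nJ_k(s_ks_{k+1}-1).
\end{equation}
\end{theorem}

One may think of $\nu$ as a distribution of massive flavours, whose number need
not be an integer.

\begin{theorem}\label{t.app}
For $0<\al<1$ the product $\Za$ is an Ising limit. It is obtained from
nearest-neighbour ferromagnets on cylinders, with a field on one boundary
circle. It satisfies $\Za(h)\sim2^{-1/p}e^{h^p}$ as $h\to+\infty$, and
$2^{-1/p}>A$. In particular $\Za\ne Z$.
\end{theorem}

\section{The exact scaling function}

\subsection*{An integral equation}

Consider
\begin{equation}\label{e.int}
j(h)=1-\frac1\pi\int_0^\infty\frac{\sigma(u)j(u)}{u+h}\,du,\qquad
\sigma(u)=e^{-(1+\cos\pi\al)u^p}\sin(u^p\sin\pi\al).
\end{equation}
Note that $\sup|\sigma|<1$ and that $\sigma(u)=O(u^p)$ at zero.

\begin{lemma}\label{l.j}
Replace $\sigma$ in (\ref{e.int}) by any real Lipschitz function $\tilde\sigma$
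with $|\tilde\sigma|\le|\sigma|$. There is a unique solution with
$j-1\in L^2(0,\infty)$. It is analytic and bounded off $(-\infty,0]$,
continuous up to the cut from each side, and tends to $1$ uniformly at
infinity. If $\tilde\sigma\to\sigma$ in $L^2\cap L^\infty$, the solutions
converge pointwise off the cut.
\end{lemma}

\begin{proof}
By Hilbert's inequality the kernel $1/(\pi(u+h))$ has norm $1$ on
$L^2(0,\infty)$. The equation for $j-1$ is thus a contraction, with constant
$\sup|\sigma|$. This gives existence, uniqueness and the last statement. Since
$\sigma/u\in L^1\cap L^2$, the function $j$ is bounded on $(0,\infty)$. Since
$\sigma/u^2\in L^1$, so is $j'$. Hence $\tilde\sigma j$, extended by zero to
$u<0$, is Lipschitz and decays exponentially. Its Cauchy integral then has the
remaining properties.
\end{proof}

From now on $j$ is the solution for $\sigma$ itself. We claim that
\begin{equation}\label{e.j0}
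1-\eps\le j(0)\le1-\eps+\eps^2 .
\end{equation}
Let $f$ and $\varphi$ be the Laplace transforms of $\sigma/\pi$ and of
$\sigma j/\pi$. Both are integrable on $(0,\infty)$, and (\ref{e.int}) gives
\[
j(0)=1-\int_0^\infty\varphi(x)\,dx,\qquad
\varphi(x)=f(x)-\int_0^\infty f(x+x')\varphi(x')\,dx'.
\]
The substitution $v=u^p$ turns $f(x)$ into the integral of $\sin(v\sin\pi\al)$
against a positive decreasing function of $v$. So $f\ge0$. The same
substitution gives
\[
\int_0^\infty f\,dx=\frac1\pi\int_0^\infty\frac{\sigma(u)}u\,du
=\frac1{\pi p}\arctan\frac{\sin\pi\al}{1+\cos\pi\al}=\eps .
\]
The Neumann series in $L^1$ therefore yields $\int\varphi=m_0-m_1+m_2-\dots$
with $m_0=\eps$ and $0\le m_{i+1}\le\eps m_i$. This proves (\ref{e.j0}).

For nonreal $h$ define the even function
\begin{equation}\label{e.F}
\FF(h)=e^{h^p}j(-h)+e^{(-h)^p}j(h).
\end{equation}
At a point $u>0$ the jumps (upper minus lower value) are
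\begin{equation}\label{e.jumps}
\big[e^{(-h)^p-h^p}\big]=2i\sigma(u),\qquad
\big[j(-h)\big]=-2i\sigma(u)j(u).
\end{equation}
They cancel in (\ref{e.F}). As $\FF$ is locally bounded, it is entire, and
$\FF(0)=2j(0)>0$. In the rest of this section we show that
\begin{equation}\label{e.lim}
Z_N\to Z=\frac{\FF}{2j(0)}\qquad\text{locally uniformly.}
\end{equation}
It will be enough to work on one ray.

\begin{lemma}\label{l.ray}
Let $f_n(h)=C_n\prod_k(1+h^2/y_{k,n}^2)$ be polynomials with real $y_{k,n}$. If
they converge pointwise on the ray $\arg h=-\pi/8$ to an entire function, they
converge to it locally uniformly in the plane.
\end{lemma}

\begin{proof}
Comparing factor by factor, $|f_n(h)|\le|f_n(2Re^{-i\pi/8})|$ for $|h|\le R$.
Now apply Vitali's theorem.
\end{proof}

\subsection*{The density in the bulk}

The one-cut solution of the saddle point equation is \cite{J}
\[
\rho(x)=\sqrt{1-x^2}\,H(|x|),\qquad H=\frac{-t\phi_p+g\phi_{2p}}{\pi^2},\qquad
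\phi_q(z)=\int_0^1\frac{z^q-\lambda^q}{z^2-\lambda^2}
\frac{d\lambda}{\sqrt{1-\lambda^2}} .
\]
The values (\ref{e.pot}) are those for which $\int_{-1}^1\rho=1$ and $H(0)=0$.
Now $H(x)$ is an integral of divided differences, at the points $x^2$ and
$\lambda^2$, of the strictly convex function $-ts^{p/2}+gs^p$. Hence $H$ is
strictly increasing, and $H(x)>0$ for all $x>0$.

The function $H$ is analytic off $(-\infty,0]$. In
\[
\phi_q(z)-\phi_q(0)=\int_0^1\frac{z^q-z^2\lambda^{q-2}}{z^2-\lambda^2}
\frac{d\lambda}{\sqrt{1-\lambda^2}}
\]
we rescale $\lambda$ by $|z|$. For $q=2p$ the integral is $O(|z|)$. For $q=p$
it is asymptotic to
$z^\al\int_0^\infty(1-v^{p-2})(1-v^2)^{-1}dv=-\frac\pi2\cot(\pi\al/2)z^\al$.
Both estimates are uniform for $|\arg z|\le\pi/2$. So the continuation of
$\Theta(x)=\pi\int_0^x\rho$ from $(0,1)$ satisfies, as $z\to0$ in that sector,
\begin{equation}\label{e.theta}
z\Theta'(z)\sim p\,\Theta(z)\sim\frac t2\cot\frac{\pi\al}2\;z^p .
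\end{equation}
We extend $\Theta$ to the left half-plane as an odd function. It is
discontinuous on the imaginary axis.

Let $\gf(z)=\int\log(z-x)\rho(x)dx$, and let $l$ be the constant value of
$\gf_++\gf_--V$ on $[-1,1]$. In the first quadrant
$\gf(z)-\gf_+(0)=V(z)/2-i\Theta(z)$, with $V$ continued from the positive axis.
For $z=i\ell_Nh$ in that quadrant we obtain, uniformly for bounded $h$,
\begin{equation}\label{e.scal}
N\big(\gf(z)-\gf_+(0)\big)\to h^p,\qquad 2iN\Theta(z)\to(-h)^p-h^p .
\end{equation}

\subsection*{The microscopic limit}

We follow the steepest descent method of \cite{DKMVZ}. Only the origin needs a
separate treatment. Write $e_{12},e_{21}$ for the matrix units and
$\Omega=e_{12}-e_{21}$.

By \cite{FIK}, $P_N=Y_{11}$, where $Y$ is analytic off the real line, has the
jump $Y_+=Y_-(1+e^{-NV}e_{12})$, and equals $(1+O(1/z))\diag(z^N,z^{-N})$ at
infinity. Since $V$ is $C^1$, $Y$ is bounded near zero. The matrix
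\[
T=\diag(e^{-Nl/2},e^{Nl/2})\;Y\,\diag(e^{-N(\gf-l/2)},e^{N(\gf-l/2)})
\]
tends to $1$ at infinity. For $|x|>1$ its jump is
$1+\exp\{-2\pi N\int_1^{|x|}\sqrt{s^2-1}\,H\,ds\}e_{12}$. On $(-1,1)$, since
$N$ is even, the jump is
\[
(1+e^{-2iN\Theta}e_{21})\;\Omega\;(1+e^{2iN\Theta}e_{21}).
\]

We open lenses around $(0,1)$ and $(-1,0)$ so that they share a segment
$[-ir_0,ir_0]$. In the first quadrant the boundary runs from $0$ to $ir_0$,
follows the circle $|z|=r_0$ almost to the real axis, and continues close to
that axis to the point $1$. The other three parts are its mirror images.

For small $r_0$ we have $\im\Theta>0$ on this path, except at its ends. For
$|z|\le r_0$ and $\arg z\ge\pi/5$ this follows from (\ref{e.theta}) and $p<2$.
On the rest of the arc it follows from $\re z\Theta'>0$. Near $[r_0,1]$ it
follows as usual from $H>0$.

Put $S=T(1-e^{2iN\Theta}e_{21})$ in the upper lenses,
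$S=T(1+e^{-2iN\Theta}e_{21})$ in the lower ones, and $S=T$ elsewhere. Then $S$
has jump $\Omega$ on $(-1,1)$. On the shared segment, oriented upwards and
parametrized by $z=i\ell_Nh$, its jump is
\[
1-2i\sigma_N(|h|)e_{21},\qquad
\sigma_N(u)=-\im e^{2iN\Theta(i\ell_Nu+0)} .
\]
By (\ref{e.theta}) and (\ref{e.scal}), $|\sigma_N(u)|\le e^{-cu^p}$ with $c>0$,
and $\sigma_N\to\sigma$ uniformly on bounded sets.

The outer parametrix, with jump $\Omega$ on $(-1,1)$, is
\[
\Psi=\frac12\begin{pmatrix}\gamma+\gamma^{-1}&-i(\gamma-\gamma^{-1})\\
i(\gamma-\gamma^{-1})&\gamma+\gamma^{-1}\end{pmatrix},\qquad
\gamma=\Big(\frac{z-1}{z+1}\Big)^{1/4}.
\]
The first row of $\Psi_0=\Psi_+(0)$ is $(1,1)/\sqrt2$, and
$\Psi_-(0)=\Psi_0\Omega^{-1}$. As $V$ is analytic at $\pm1$ and $H(1)>0$, there
are Airy parametrices in small discs around $\pm1$. They have the jumps of $S$
and match $\Psi$ on the boundary circles up to $O(1/N)$ \cite{DKMVZ}. We use
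them in place of $\Psi$ in these discs, and set
$R=\Psi_0^{-1}S\Psi^{-1}\Psi_0$.

Now $R_+=R_-(1+W_N)$ on a fixed contour, which we enlarge to contain the whole
imaginary axis. Away from the segment, $W_N=O(1/N)$ in
$L^\infty\cap L^2(|dz|)$. We pass to the variable $h$. This leaves the $L^2$
norm of the Cauchy projection $C_-$ unchanged, and it multiplies $L^2$ norms of
functions by $\ell_N^{-1/2}=o(N)$. Since $\Omega^{-1}e_{21}\Omega=-e_{12}$, we
get $W_N-W\to0$ in $L^2\cap L^\infty$, where
\[
W(h)=-2i\sigma(h)e_{21}\quad(h>0),\qquad W(h)=2i\sigma(-h)e_{12}\quad(h<0),
\]
and $W=0$ on the rest of the contour.

The row vector $\mathbf r=(1,1)R$ satisfies
$\mathbf r=(1,1)+C(\mathbf r_-W_N)$, where $C$ is the Cauchy integral. By
(\ref{e.int}), $\mathbf r^\infty=(j(-h),j(h))$ satisfies the same equation with
$W$. To compare them, consider the operator $Kf=C_-(fW)$ on row vectors in
$L^2$. Let $\Pi$ keep only $f_1$ on $(-\infty,0)$ and $f_2$ on $(0,\infty)$.
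Then $K=K\Pi$, and Hilbert's inequality gives
$\|\Pi K\Pi\|\le\sup|\sigma|<1$. Hence
\[
(1-K)^{-1}=1+K(1-\Pi K\Pi)^{-1}\Pi
\]
is bounded uniformly in $N$, and for large $N$ this persists when $W$ is
replaced by $W_N$. It follows that
$\mathbf r_-W_N-\mathbf r^\infty_-W\to0$ in $L^2$. Therefore
$\mathbf r(h)\to\mathbf r^\infty(h)$ for each nonreal $h$.

If $\arg h=-\pi/8$, the point $z=i\ell_Nh$ eventually lies in the upper right
lens, and $\Psi(z)\to\Psi_0$. Thus
\[
\sqrt2\,P_N(z)e^{-N\gf(z)}=\sqrt2\,\big(S_{11}+e^{2iN\Theta}S_{12}\big)
\to j(-h)+e^{(-h)^p-h^p}j(h).
\]
By (\ref{e.scal}), $\sqrt2\,e^{-N\gf_+(0)}P_N(i\ell_Nh)\to\FF(h)$ on the ray.
Lemma \ref{l.ray} now gives (\ref{e.lim}).

\section{Ising chains --- orthogonal polynomials on the circle}

For a weight $w$ on the unit circle with $w(\bar z)=w(z)$, the monic orthogonal
polynomials $\Phi_n$ and their reverses $\Phi_n^*(z)=z^n\Phi_n(1/z)$ obey
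\begin{equation}\label{e.rec}
\Phi_n=z\Phi_{n-1}+a_n\Phi^*_{n-1},\qquad
\Phi_n^*=\Phi_{n-1}^*+a_nz\Phi_{n-1},\qquad\Phi_0=1,
\end{equation}
with reflection coefficients $a_n\in(-1,1)$. By Heine's formula,
$\Phi_n^*(z)=\langle\det(1-zU)\rangle$ in the $U(n)$ ensemble weighted by
$\det w(U)$.

The recursion (\ref{e.rec}) is a transfer matrix (compare \cite{DMY}). Give a
configuration $s_1,\dots,s_n$ a factor $z$ for each negative spin and a factor
$a_k$ whenever $s_k\ne s_{k+1}$. By induction, the sum over configurations with
$s_n=1$ is $\Phi^*_{n-1}$, and the sum over those with $s_n=-1$ is
$z\Phi_{n-1}$. The total is
\begin{equation}\label{e.free}
\Phi_{n-1}^*+z\Phi_{n-1}=\frac{\Phi_n+\Phi_n^*}{1+a_n}.
\end{equation}
These are partition functions of a ferromagnet, with $e^{-2J_k}=a_k$, provided
that all $a_k>0$.

\subsection*{The sign of the reflection coefficients}

We use two classical results \cite[Chapters 5 and 6]{Si}. Recall that every
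sequence in $(-1,1)$ consists of the reflection coefficients of a unique
probability measure on the circle.

\begin{itemize}
\item {\em Baxter's theorem.} One has $\sum|a_n|<\infty$ if and only if the
measure has a strictly positive weight $w$ with an absolutely convergent
Fourier series. In that case $\Phi_n^*$ converges uniformly on the closed disc
to a function $G$ without zeroes, $G(0)=1$, and $w$ is proportional to
$|G|^{-2}$.
\item {\em The strong Szeg\H{o} theorem}, in Ibragimov's form. In this
situation, with $\log G=\sum_{k\ge1}c_kz^k$,
\begin{equation}\label{e.szego}
\sum_{k\ge1}kc_k^2=-\sum_{n\ge1}n\log(1-a_n^2).
\end{equation}
The two sides are finite or infinite together.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{t.sign}]
The weight is $w=|G|^{-2}$ with
\begin{equation}\label{e.G}
\log G(z)=-\int\log(1-rz)\,d\nu(r),\qquad kc_k=\int r^kd\nu(r).
\end{equation}
By assumption $\sum kc_k<\infty$. So both results apply and (\ref{e.szego}) is
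finite. The limit of $\Phi^*_n$ is this $G$, because the quotient of the two is
analytic without zeroes, has constant modulus on the circle, and equals $1$ at
the origin. We have to show that $a_n>0$ for all $n$.

Let $\tilde a$ be another summable sequence in $(-1,1)$ for which
(\ref{e.szego}) is finite, with associated $\tilde G$ and $\tilde c_k$. By
(\ref{e.G}), $\int\log\tilde G(r)\,d\nu(r)=\sum kc_k\tilde c_k$. Combining this
with (\ref{e.szego}) for both sequences we find
\begin{equation}\label{e.var}
\sum_{k\ge1}k(\tilde c_k-c_k)^2=
\sum_{n\ge1}n\log\frac{1-a_n^2}{1-\tilde a_n^2}
-2\int\log\frac{\tilde G(r)}{G(r)}\,d\nu(r).
\end{equation}

Take first $\tilde a_n=|a_n|$. The sum on the right vanishes. By (\ref{e.rec}),
$\Phi_n^*$ is a polynomial in $z,a_1,\dots,a_n$ with nonnegative coefficients,
so $\tilde G(r)\ge G(r)>0$ on $(0,1)$. The right side of (\ref{e.var}) is
therefore at most zero. This forces $\tilde G=G$. The weights then coincide,
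and $a_n=|a_n|$ for all $n$.

Suppose now that $a_m=0$. Change this one coefficient to a small $\xi>0$. The
polynomials $\Phi_n^*$ with $n\ge m$ contain the monomial $a_mz^m$, so
$\tilde G(r)\ge G(r)+\xi r^m$. Since $G$ is bounded and $\nu\neq0$, the right
side of (\ref{e.var}) is at most $O(\xi^2)-c\,\xi$ with $c>0$. This is negative
for small $\xi$, a contradiction.
\end{proof}

\subsection*{A critical distribution of flavours}

We now choose $\nu$ so that the chain is solved exactly by (\ref{e.int}) with a
cutoff. For a chain of $n$ spins let $\nu$ be the image of
\[
n\al p\,b^\al\,db,\quad 0<b<1,\qquad\text{under}\qquad r=\frac{1-b}{1+b}.
\]
It satisfies the assumption of Theorem \ref{t.sign} because $\al>0$. The
resulting couplings are the $J_k^{(n)}$ of Theorem \ref{t.main}.

Put $z=(1-v)/(1+v)$ and $v=\eta_nh$. The unit disc becomes $\re h>0$, and
$z\mapsto1/z$ becomes $h\mapsto-h$. From $(1-rz)/(1-r)=(1+v/b)/(1+v)$ we get
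\[
E(v):=(1+v)^n\frac{G(z)}{G(1)}
=(1+v)^{np}\exp\Big\{-n\al p\int_0^1\log\Big(1+\frac vb\Big)b^\al db\Big\}.
\]
This function is analytic off $[-1,0]$, locally bounded, and $O(|v|^n)$ at
infinity. To expand it we use the Mellin integral
\[
\int_0^\infty\Big[\log\Big(1+\frac vb\Big)-\frac vb\Big]b^\al\,db
=-\frac{\pi v^p}{p\sin\pi\al}
\]
and expand the part $b>1$ in powers of $v$. For $|v|<1$ this gives
\[
\int_0^1\log\Big(1+\frac vb\Big)b^\al db=\frac v\al-\frac{\pi v^p}{p\sin\pi\al}
+\sum_{m\ge2}\frac{(-v)^m}{m(m-p)} .
\]
The term linear in $v$ cancels in $\log E$, which is the criticality condition.
We are left with
\begin{equation}\label{e.E}
E(v)=\exp\{h^p-n\Lambda(-v)\},\qquad
\Lambda(v)=p\sum_{m\ge2}\Big(\frac1m+\frac\al{m(m-p)}\Big)v^m .
\end{equation}
Consequently
\begin{equation}\label{e.ratio}
\frac{E(-v)}{E(v)}=e^{(-h)^p-h^p}\chi_n(h),\qquad
\chi_n(h)=e^{-n[\Lambda(v)-\Lambda(-v)]}.
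\end{equation}

All coefficients of $\Lambda$ are positive, so $0<\chi_n\le1$ for $0\le v<1$.
Near $v=1$, $\chi_n$ is $(1-v)^{np}$ times a bounded function whose derivative
grows at most logarithmically. Extended by zero to $v\ge1$, it is therefore
Lipschitz. Also $\chi_n\to1$ uniformly for bounded $h$, as $n\eta_n^3\to0$. Let
$j_n$ be the solution given by Lemma \ref{l.j} for
$\tilde\sigma=\sigma\chi_n$. Then $j_n\to j$ off the cut. Define
\begin{equation}
q_n(h)=E(v)j_n(-h)+E(-v)j_n(h).
\end{equation}
Because $\al<1$ we have $n\eta_n^2\to0$. So by (\ref{e.E}),
\begin{equation}\label{e.qlim}
q_n(h)\to\FF(h)\qquad\text{for nonreal }h.
\end{equation}

\subsection*{Identification with the chain}

By (\ref{e.ratio}) the jumps of $q_n$ on $(0,1/\eta_n)$ cancel, exactly as in
(\ref{e.jumps}). The function $q_n$ is even, locally bounded and $O(|h|^n)$. It
is therefore an even polynomial of degree at most $n$, and it is nonzero for
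large $n$ by (\ref{e.qlim}). Since $1+v=2/(1+z)$,
\[
Q(z)=G(1)(1+v)^{-n}q_n(h)=G(z)j_n(-h)+z^nG(1/z)j_n(h)
\]
is a polynomial in $z$ of degree at most $n$, with $z^nQ(1/z)=Q(z)$. On the
circle $z=e^{i\theta}$ we have $1/w=G(z)G(1/z)$. For $0<k<n$ it follows that
\[
\int Q\,z^{-k}w\,d\theta=\int z^{-k}\frac{j_n(-h)}{G(1/z)}\,d\theta
+\int z^{n-k}\frac{j_n(h)}{G(z)}\,d\theta=0 .
\]
Indeed, the second integrand is bounded and analytic in the disc and vanishes
at $z=0$. The first has the same properties as a function of $1/z$.

The polynomials of degree at most $n$ orthogonal to $z,\dots,z^{n-1}$ are
spanned by $\Phi_n$ and $\Phi_n^*$. By its symmetry, $Q$ is thus a multiple of
the partition function (\ref{e.free}). Its $n$ zeroes lie on the unit circle by
the Lee--Yang theorem \cite{LY}, and $Q(1)\ne0$. So $q_n$ has the form required
in Lemma \ref{l.ray}, and (\ref{e.qlim}) holds locally uniformly in the plane.

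In a field $B$ we have $z=e^{-2B}$ and $v=\tanh B$. Hence
\[
\big\langle e^{B(s_1+\dots+s_n)}\big\rangle=e^{nB}\frac{Q(e^{-2B})}{Q(1)}
=(\cosh B)^n\,\frac{q_n(\eta_n^{-1}\tanh B)}{q_n(0)} .
\]
For $B=\eta_nh$ the first factor tends to $1$, again because $n\eta_n^2\to0$.
The second tends to $\FF(h)/\FF(0)$. Together with (\ref{e.lim}) this proves
(\ref{e.main}).

\subsection*{The distribution of the order parameter}

By (\ref{e.main}) and L\'evy's continuity theorem, $Z(iy)$ is the
characteristic function of an even probability measure. Being entire, $Z$ is
its Laplace transform. For $|\arg h|\le\pi/2$,
\[
\re\big[(-h)^p-h^p\big]=-2\kappa|h|^p\sin\big(p(\pi/2-|\arg h|)\big)\le0 .
\]
By (\ref{e.F}) and Lemma \ref{l.j}, $e^{-h^p}Z(h)$ is therefore bounded in the
closed right half-plane. It tends to $A=1/(2j(0))$ as $h\to\infty$ with
$|\arg h|\le\pi/4$. The bounds (\ref{e.A}) follow from (\ref{e.j0}).

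In particular $|Z(iy)|\le Ce^{-\sin(\pi\al/2)|y|^p}$, so the measure has an
analytic density $\PP$. For $x>0$ we move the inversion contour to
$\re h=h_0=(x/p)^\delta$:
\[
\PP(x)=\frac{h_0}{2\pi}\int_{-\infty}^\infty e^{-h^p}Z(h)\,
e^{h_0^p[(1+is)^p-p(1+is)]}\,ds,\qquad h=h_0(1+is).
\]
The bracket equals $-\al-p\al s^2/2+O(s^3)$. Its real part is strictly
decreasing in $|s|$ and behaves like $-\sin(\pi\al/2)|s|^p$ at infinity.
Laplace's method gives
$\PP(x)\sim A(2\pi p\al)^{-1/2}h_0^{1-p/2}e^{-\al h_0^p}$, which is
(\ref{e.tail}). This completes the proof of Theorem \ref{t.main}.

\section{The approximate scaling function --- a second magnet}

We now prove Theorem \ref{t.app}. The idea is to read the numbers
$\omega_k=\pi(k+\frac12)$ in (\ref{e.app}) as fermionic Matsubara frequencies.
That an Ising model with a boundary field remains a free fermion system is due
to McCoy and Wu \cite{MW}. Layered models with continuously varying surface
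exponents were found by Hilhorst and van Leeuwen \cite{HvL}.

Take Pauli matrices $\tau_k^x,\tau_k^z$, positive numbers $\beta_k$, and
\[
\mathcal H(h)=h\tau_1^z+\sum_{k=1}^m\beta_{2k-1}\tau_k^x
+\sum_{k=1}^{m-1}\beta_{2k}\tau_k^z\tau_{k+1}^z .
\]
By the Trotter formula, $\tr e^{\mathcal H(h)}/\tr e^{\mathcal H(0)}$ is an
Ising limit. The approximants are nearest-neighbour ferromagnets on a cylinder
of height $m$, with a uniform field on the first circle.

Let $X(h)$ be the symmetric tridiagonal matrix with zero diagonal and
off-diagonal entries $h,\beta_1,\dots,\beta_{2m-1}$. For real $h$ call its
eigenvalues $0,\pm\xi_1,\dots,\pm\xi_m$. Replacing $h\tau_1^z$ by
$h\tau_0^z\tau_1^z$, with an extra spin, only doubles the trace. The
Jordan--Wigner solution of the open chain \cite{LSM} then gives
\[
\tr e^{\mathcal H(h)}=\prod_{i=1}^m2\cosh\xi_i
=2^m\prod_{k\ge0}\det\Big(1+\frac{iX(h)}{\omega_k}\Big).
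\]
Delete the first row and column of $X$, and let $\mu$ be the spectral measure
of the remaining matrix at its first basis vector. Taking Schur complements,
\begin{equation}\label{e.cyl}
\frac{\tr e^{\mathcal H(h)}}{\tr e^{\mathcal H(0)}}
=\prod_{k\ge0}\Big(1+h^2\int\frac{d\mu(b)}{\omega_k^2+b^2}\Big).
\end{equation}
Every even probability measure on $2m$ points arises in this way, the $\beta_k$
being the recursion coefficients of its orthonormal polynomials. A different
total mass amounts to a rescaling of $h$.

Since $1<p<2$, there is a constant $C>0$ such that for all $k$
\[
y_k^{-2}=\Big(\frac{\omega_k}\kappa\Big)^{-2/p}
=C\int_{-\infty}^\infty\frac{|b|^{1-2/p}\,db}{\omega_k^2+b^2}.
\]
From the measure $C|b|^{1-2/p}db$ discard the part $|b|>L$, and round $|b|$ up
to a multiple of $1/L$. This gives an admissible $\mu$. The integrals in
(\ref{e.cyl}) are then at most $y_k^{-2}$ and tend to $y_k^{-2}$ as
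$L\to\infty$. As $\sum y_k^{-2}<\infty$, the products converge locally
uniformly to $\Za$. A diagonal sequence shows that $\Za$ is an Ising limit of
the stated kind.

It remains to find the amplitude. With $s=\kappa y^p/\pi$, the number of
$y_k\le y$ is $\lfloor s+\frac12\rfloor$. Integrating by parts,
\[
\log\Za(h)=\int_0^\infty\frac{2h^2\lfloor s+\frac12\rfloor}{y(h^2+y^2)}\,dy
=h^p+\frac2p\int_0^\infty\frac{\lfloor s+\frac12\rfloor-s}{s}\,
\frac{h^2}{h^2+y^2}\,ds .
\]
By Abel's test the last integral tends, as $h\to+\infty$, to
$\int_0^\infty(\lfloor s+\frac12\rfloor-s)\,ds/s$. This number does not depend
on $p$. It equals $-\frac12\log2$, because the same computation holds for
$p=1$, where the product is $\cosh h$. So $\Za(h)\sim2^{-1/p}e^{h^p}$. Finally
$(1+1/p)^p>2$ for $p>1$, and (\ref{e.A}) gives
\[
A\le\frac p{p+1}<2^{-1/p}.
\]
This proves Theorem \ref{t.app}.

\section{An example --- the mean field exponent $\delta=3$}

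The case studied numerically in \cite{J} is $\al=1/3$. Here $\eps=1/8$ and
\[
\frac{32}{57}\le A\le\frac47,\qquad\text{while}\qquad 2^{-3/4}=0.5946\ldots
\]
At large real $h$ Janik's product thus has the correct exponential growth, and
it exceeds the exact function by between $4$ and $6$ per cent. The
approximation is good, but this discrepancy is not a finite size effect.

The magnetization of the chains is of order $n^{3/4}$, and its limit law has
the tail
\[
\PP(x)\sim\frac{9A}{8\sqrt{2\pi}}\;|x|\;e^{-27x^4/256}.
\]
The same exponents occur in the critical Curie--Weiss model, whose limit law is
proportional to $e^{-cx^4}$ \cite{SG}. The Laplace transform of that law is the
Pearcey integral, which also governs the matrix model with an external source
and density $|x|^{1/3}$ \cite{BH}. The factor $|x|$ shows that no rescaling
turns $\PP$ into this law. The two matrix models with $\delta=3$ correspond to
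different magnets.

\section{Discussion}

We have shown that for $0<\al<1$ the one-flavour scaling function of Janik's
ensembles is the partition function of a critical ferromagnet. For the unitary
models of Theorem \ref{t.sign} the correspondence is exact at each size. For
the hermitian ensemble we have established it in the microscopic limit.

The upper bound on $\al$ appeared in \cite{J} as a limitation of one particular
potential. For the magnetic interpretation it is intrinsic. The zeroes
$\pm iy_k$ of an Ising limit satisfy $\sum y_k^{-2}<\infty$ \cite{N}, and this
excludes $y_k\asymp k^{1/(1+\al)}$ for every $\al\ge1$.

Several questions remain. We have not proved that the couplings $J_k^{(n)}$
themselves have a scaling limit. Such a limit should exhibit the order
parameter as the position of a particle that reverses its velocity at a
time-dependent rate. With several light flavours the order parameter becomes a
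matrix, and we do not know for how many flavours its distribution stays
positive. Finally, the application to QCD calls for the same analysis of the
chiral ensembles.

\end{document}
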